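\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, float}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\transp}{^{\intercal}}
\newcommand{\st}{\mid}
\newcommand{\ip}{\mathcal{IP}}
\newcommand{\gcrb}{\mathcal{G}^{B}}
\newcommand{\ifr}[1]{\mathit{IFR}(#1)}
\newcommand{\inv}[1]{\mathit{Inv}(#1)}
\newcommand{\bas}{\mathsf{b}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dig}{dig}
\DeclareMathOperator{\tail}{tail}

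\begin{document}

\title{Fixed-Parameter Linear Programs for Corner Polyhedra\\ and Inverse Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the size of exact linear program (LP) formulations for the inverses of integer programs (IPs) and of their Gomory corner relaxations (GCRs). We prove that every corner polyhedron of dimension $k$ and determinant $\Delta$ has an extended formulation of size $2^{\poly(k)}(2+\log \Delta)^{O(1)}$. The exponent is an absolute constant, even though such a polyhedron can have on the order of $(\log\Delta)^{k-1}$ vertices. We deduce a polyhedral counterpart of Lenstra's theorem: the integer hull of a standard-form IP with $n$ variables and encoding length $\phi$ has an extended formulation of size $2^{\poly(n)}\phi^{O(1)}$, which can be constructed in time of the same form. We obtain exact LP formulations of these sizes for the inverse GCR, the inverse IP, and the inverse mixed integer program under the $L_1$ and $L_\infty$ norms.
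\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{inverse optimization problem} asks for the smallest change to an objective vector that makes a given feasible solution optimal. The objective vectors that make the solution optimal form its \emph{inverse-feasible region}. For an integer program (IP) this region is a polyhedral cone, so the inverse IP under the $L_1$ or $L_\infty$ norm is a linear program (LP). We ask how small this LP can be made.

Schaefer \cite{Schaefer2009} derived an LP for the inverse IP from superadditive duality, and Lamperski and Schaefer \cite{Lamperski2015} treated mixed integer programs (MIPs). Schaefer's LP has a variable for every integer vector between zero and the right-hand side. Lyu et al.\ \cite{Lyu2024} obtained a much smaller LP for the inverse of the Gomory corner relaxation (GCR) \cite{Gomory1969}. Its size is about $k\Delta$, where $k$ is the number of nonbasic variables and $\Delta$ is the absolute determinant of the basis. Their LP bounds the inverse IP, and it solves the inverse IP under additional conditions. All of these sizes are exponential in the encoding length, even for a fixed number of variables.

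In fixed dimension it is better to write one constraint for each vertex of the integer hull. Shevchenko \cite{Shevchenko1981}, Hayes and Larman \cite{Hayes1983}, and Cook et al.\ \cite{Cook1992} showed that there are only polynomially many vertices. For example, a corner polyhedron has at most $(1+\log\Delta)^{k-1}$. B\'ar\'any et al.\ \cite{Barany1992} showed that the exponent $k-1$ is attained by integer hulls in dimension $k$, and Veselov showed that it is attained by corner polyhedra \cite{Veselov2008}. Chirkov et al.\ \cite{Chirkov2026} review these results and bound the number of edges. Eisenbrand and Rothvoss \cite{Eisenbrand2025} gave a linear description of the integer hull that is parameterized by both the dimension and the largest matrix entry. To our knowledge, when the entries are unrestricted, every known formulation of size polynomial in the encoding length has an exponent that grows linearly with the dimension.

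Algorithms do not have this defect. Lenstra's algorithm \cite{Lenstra1983} solves an IP with $n$ variables and encoding length $\phi$ in time $2^{\poly(n)}\phi^{O(1)}$. By the ellipsoid method, an efficient forward algorithm also gives an efficient inverse algorithm \cite{Ahuja2001}. However, an efficient algorithm need not give a small LP, as Rothvoss \cite{Rothvoss2017} proved for matchings. We show that Lenstra's bound is nevertheless achieved by a single LP that does not depend on the objective vector.

Our proof draws on several earlier ideas. We use the dyadic boxes of \cite{Hayes1983, Shevchenko1981}, basis reduction \cite{LLL1982}, and the local distributions of Sherali and Adams \cite{Sherali1990}. Dadush et al.\ \cite{Dadush2023} fixed a residue class in order to turn approximate integer programming into exact integer programming. Kwan et al.\ \cite{Kwan2022}, building on work of Shitov, used the large slack between distant vertices and facets to formulate random polytopes in size about the square root of their number of vertices. Hrube\v{s} \cite{Hrubes2020} related Boolean circuits to nonnegative factorizations with a small error parameter. Berkowitz's slice functions \cite{Berkowitz1982} rest on the fact that comparable vectors with equal sums are equal. Our contributions are the following.
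\begin{itemize}
\item In \S\ref{sec:lp}, we construct an LP of size $2^{\poly(k)}(2+\log\Delta)^{O(1)}$ for any corner polyhedron. The LP relaxes circuits that perform basis reduction.
\item In \S\ref{sec:exact}, we prove that this LP projects exactly onto the corner polyhedron (Theorem \ref{thm:corner}).
\item In \S\ref{sec:inverse_lp}, we deduce formulations of size $2^{\poly(n)}\phi^{O(1)}$ for the hulls of all standard-form IPs and MIPs (Theorem \ref{thm:hull}). We then obtain exact LPs for the inverse GCR, IP, and MIP, with no condition on the right-hand side (Theorem \ref{thm:inverse}).
\item In \S\ref{sec:compare}, we show that such bounds are impossible without auxiliary variables, and that a factor $2^{n^{\Omega(1)}}$ is necessary.
\end{itemize}

\section{Inverse Problems and Corner Polyhedra}

\subsection{Defining the Corner Polyhedron}\label{sec:define}

Let $A\in\bbZ^{m\times n}$ have rank $m<n$, let $b\in\bbZ^m$, and let $\phi$ be the encoding length of $(A,b)$. Let $\ip$ denote the problem
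\[
\min\{c\transp x \st Ax=b,\ x\geq\mathbf 0,\ x\in\bbZ^n\},
\]
which we assume is feasible. For a basis $B$ with complement $N$, the GCR $\gcrb$ drops the constraints $x_B\geq\mathbf 0$. We follow the notation of \cite{Lyu2024}. If $x^\circ$ is feasible for a problem $\mathcal P$, then $\ifr{\mathcal P,x^\circ}$ is the set of objective vectors $d$ for which $x^\circ$ is optimal. The problem $\inv{\mathcal P,x^\circ}$ minimizes $\lVert d-c\rVert$ over this set.

Let $L\subseteq\bbZ^k$ be a lattice of finite index $\Delta$, and let $v^\circ\in\bbZ^k$. The associated \emph{corner polyhedron} is
\[
P:=\conv X,\qquad X:=(v^\circ+L)\cap\bbR^k_+ .
\]
The nonbasic parts $x_N$ of the feasible solutions of $\gcrb$ form such a set $X$. In this case $k=n-m$, $v^\circ=x^\circ_N$, $L=\{z\in\bbZ^k\st A_B^{-1}A_Nz\in\bbZ^m\}$, and $\Delta\leq\lvert\det A_B\rvert$.

An \emph{(extended) formulation} of a polyhedron is a linear system whose solution set maps linearly onto the polyhedron. Its \emph{size} is its number of variables and constraints. Logarithms are binary. All polynomials $\poly(\cdot)$ and all constants in $O(\cdot)$ are absolute.

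\begin{theorem}\label{thm:corner}
Every corner polyhedron $P$ has a formulation of size $2^{\poly(k)}(2+\log\Delta)^{O(1)}$. It can be constructed from $v^\circ$ and a basis of $L$ in time $2^{\poly(k)}$ times a fixed polynomial in the input length.
\end{theorem}

The proof occupies \S\ref{sec:classes} through \S\ref{sec:exact}.

\subsection{Residue Classes and Short Lattice Vectors}\label{sec:classes}

Let $\beta:=\max\{4,\lceil\log 2\Delta\rceil\}$. We apply the map $x\mapsto2x+\mathbf 1$ and keep the names $L,v^\circ,X,P$. All points of $v^\circ+L$ now have odd coordinates, and $L\supseteq 2\Delta\bbZ^k$. Thus,
\begin{equation}\label{eq:bounded}
P=\conv\big(X\cap[1,2^\beta]^k\big)+\bbR^k_+ .
\end{equation}

Let $\lambda:=\lfloor\log\beta\rfloor+1$. We call a quantity \emph{moderate} if it is at most $\lambda^{\poly(k)}$, and \emph{small} if it is at most $2^{\poly(k)}\beta^{O(1)}$. A moderate quantity raised to the power $\poly(k)$ is moderate. Every moderate quantity is small, because $\lambda^r\leq r!\,e^\lambda$. We fix the following parameters, in this order:
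\begin{gather*}
M:=10k^2,\qquad \alpha_l:=\tfrac12(2M)^{-l},\qquad \epsilon:=\alpha_{k+1},\qquad r_0:=(k+2)/\epsilon,\\
D_0:=2k\big(\lceil\log r_0\rceil+1+(k+1)(\lceil\log M\rceil+2)\big),\qquad D:=(k+1)D_0,\\
C_0:=2k+1+D\lambda^D,\qquad C:=(4k+6)C_0,\qquad \Gamma_l:=(13C^3)^{k+2-l},\\
G:=2\lceil\log\Gamma_0\rceil,\qquad q:=(k+1)^3\,2^{2k+1+(k+1)G}.
\end{gather*}
Here $0\leq l\leq k+1$. Observe that $D\leq\poly(k)$, and that $1/\epsilon$, $C$, $2^G$, and $q$ are moderate.

The \emph{scale} of a point $v\geq\mathbf 1$ is the vector $t$ with $t_i:=\lceil\log v_i\rceil$. We divide $X\cap[1,2^\beta]^k$ into \emph{classes} according to $v$ modulo $qL$ and $t$ modulo $(k+1)G$. There are $(q(k+1)G)^k$ classes, which is a moderate number. For each class, we construct a polytope $Q$ with a small formulation that contains the class and is contained in $P$.

Fix a class, given by $v\in u+qL$ and $t\equiv\bar t$. We add a zeroth coordinate and identify $v$ with $x=(1,v)$. The class then lies in the lattice
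\[
\Lambda:=\bbZ(1,u)+(\{0\}\times qL)\subseteq\bbZ^{k+1}.
\]
For $s\in\bbZ^k$ and an integer $r$, the vector $s+r$ has entries $s_i+r$ for $i\in[k]$. Every scale vector has the implicit zeroth entry $0$. We write $2^s:=(1,2^{s_1},\dots,2^{s_k})$, we multiply vectors componentwise, and we set
\[
\lVert z\rVert_s:=\lVert2^{-s}z\rVert_\infty,\qquad \Box_s:=\{z\in\bbR^{k+1}\st\mathbf 0\leq z\leq2^s\}.
\]
Consider the span of $\{w\in\Lambda\st\lVert w\rVert_s\leq2^k\}$. Let $W(s)$ be this span if it contains some $w\in\Lambda$ with $w_0=1$, and let $W(s):=\{\mathbf 0\}$ otherwise. If $s\leq s'$, then $W(s)\subseteq W(s')$.

\begin{remark}
The plan of the proof is as follows. The LP cannot afford a variable for each of the roughly $\beta^k$ scales. Instead, it relaxes circuits that read a vector $p\geq t$ and compute a subspace of $W(p)$ containing $x$. A relaxed circuit is reliable only when its input is almost deterministic. If an LP solution violates a valid inequality, then Markov's inequality makes the upper tail of each $t_i$ exponentially small. Conditioning on sums of digits turns these one-sided bounds into two-sided bounds, which are strong enough to pay for the errors of the circuits. The solution is then close to a proper lattice subspace, and we repeat the argument in that subspace.
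\end{remark}

\section{LP Formulation for the Corner Polyhedron}\label{sec:lp}

\subsection{Circuits for Basis Reduction}\label{sec:circuit}

Let $\rho:=k+1$, and let $H$ be the least integer with $\rho^{H-1}>\beta$. Then $\rho^H\leq\rho^2\beta$ and $H\leq\lambda+1$. For an integer in $[0,\rho^H)$, let $\dig_j(\cdot)$ be the coefficient of $\rho^j$ in its base-$\rho$ expansion. We call $j$ the \emph{level} of this digit, and we apply $\dig_j$ to vectors componentwise.

\begin{lemma}\label{lem:lll}{\normalfont\textbf{\cite{LLL1982}}}
Let $\bas_0,\dots,\bas_k$ be an LLL-reduced basis of a Euclidean lattice, with Gram--Schmidt vectors $\bas_j^*$. Then $|\bas_i|\leq2^{j/2}|\bas_j^*|$ for $i\leq j$, and $|\bas_i|$ is at most $2^{k/2}$ times the $(i+1)$st successive minimum. Each swap of the LLL algorithm multiplies the potential $\prod_j\det(\bas_0,\dots,\bas_j)^2$ by less than $3/4$, and the other steps preserve it. On integer input, the algorithm uses $\poly(k)$ arithmetic operations before, between, and after the swaps, on integers of polynomial length.
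\end{lemma}

Sums, products, rounded quotients, and comparisons of integers have polynomial-time constructible Boolean circuits of fan-in two and logarithmic depth \cite{Beame1986}. Lemma \ref{lem:circuit} arranges basis reduction so that the work remaining after a digit of level $j$ is read has depth much less than $\rho^j$.

\begin{lemma}\label{lem:circuit}
There is an integer $J\in[1,H]$, with $\rho^J$ moderate, for which the following holds. Fix an integer $h\in[0,\rho^{H-1})$, and consider the vectors $p\in\bbZ^k$ such that $p+h\in[0,\rho^H)^k$ has prescribed digits at all levels below $J$. In small time one can construct a circuit of fan-in two whose inputs encode $\dig_j(p+h)$ for $J\leq j<H$. For each such $p$ there is a subspace $V$ with
\[
\{w\in\Lambda\cap\Box_p\st w_0=1\}\subseteq V\subseteq W(p)
\]
such that the circuit outputs:
\begin{enumerate}
\item[(a)] bits $\Phi_{rij}$ for which the matrix with entries $\Phi_{ri}:=-1+\sum_{j\geq0}2^{-j}\Phi_{rij}$ equals $\gamma\Pi$, where $\gamma\in[1/2,1]$ and $\Pi$ is the orthogonal projector onto $(2^{-p}V)^\perp$;
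\item[(b)] bits $F_{i\tau}$ for $i\in[k]$ and $-1\leq\tau\leq\beta$, where $F_{i\tau}=1$ if and only if some $z\in V\cap\Box_p$ has $z_0=1$ and $z_i>2^\tau$.
\end{enumerate}
Moreover, if $\ell_j$ is the greatest length of a path from an input of level $j$ to an output, then
\begin{equation}\label{eq:depth}
\rho^H\sum_{j=J}^{H-1}2^{\ell_j-\epsilon\rho^{j-1}}\leq1 .
\end{equation}
\end{lemma}

\begin{proof}
A \emph{record} for $p$ consists of $p$ and a basis of $\Lambda$ that is LLL-reduced for the norm $|z|:=\lVert2^{-p}z\rVert_2$. We only use vectors with $|p_i|<\rho^H$. Since $\Lambda\supseteq(\det\Lambda)\bbZ^{k+1}$, Lemma \ref{lem:lll} shows that every record has $\poly(k,\beta)$ bits.

\emph{Step 1: Moving a record.} By Lemma \ref{lem:lll} and Minkowski's second theorem \cite{Cassels1959}, the first $j$ vectors of a reduced basis have determinant at most $2^{kj/2}j^{j/2}$ times the least determinant of a sublattice of rank $j$. Changing one entry of $p$ by one changes all these determinants by factors of at most $2^j$. In the new norm, the potential is therefore within a factor $2^{O(k^3)}$ of its minimum, and the LLL algorithm stops after $O(k^3)$ swaps. Hence, such a \emph{move} has a circuit of size $\poly(k,\beta)$ and moderate depth.

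\emph{Step 2: Computing the outputs from a record.} Let $j$ be the last index with $|\bas_j^*|^2\leq k+1$, and let $V$ be the span of $\bas_0,\dots,\bas_j$. If there is no such index, let $V:=\{\mathbf 0\}$. Lattice vectors outside $V$ have squared length greater than $k+1$, so $\Lambda\cap\Box_p\subseteq V$. For $i\leq j$ we have $\lVert\bas_i\rVert_p\leq2^{k/2}\sqrt{k+1}\leq2^k$. In particular, the zeroth coordinates of these vectors have $O(k)$ bits. If their greatest common divisor is not $1$, then $V$ has no lattice point with $w_0=1$, and we replace $V$ by $\{\mathbf 0\}$. Both required inclusions now hold.

Let $U$ be an integer matrix whose columns are a basis of $2^{-p}V$. Then $\det(U\transp U)\,\Pi$ is an integer matrix. Dividing it by the least power of two that is at least $\det(U\transp U)$ gives $\Phi$. For $V=\{\mathbf 0\}$ we take the identity matrix. The bits $F_{i\tau}$ are found in parallel by enumerating the vertices of $\{z\in V\cap\Box_p\st z_0=1\}$. Each output takes $2^{\poly(k)}$ arithmetic operations, so this step has small size and moderate depth.

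\emph{Step 3: Finding a record for $p$.} Let $D_1$ be a moderate bound on the depths of Steps 1 and 2 and on the depth of selecting one of $\rho^k$ records. Let $J$ be the least positive integer with
\[
\epsilon\rho^{J-2}\geq6kD_1+2\log(H\rho^H),
\]
or let $J:=H$ if this integer exceeds $H$. Then $\rho^J$ is moderate.

Define $p^{(j)}$ by letting $p^{(j)}+h$ be $p+h$ with all digits below level $j$ set to zero. For $j=H,\dots,J$, the circuit computes a table whose entry $e\in\{0,\dots,\rho^J-1\}^k$ is a record for $p^{(j)}+\rho^{j-J}e$. Table $H$ does not depend on $p$ and is precomputed. For $j<H$,
\[
p^{(j)}+\rho^{j-J}e=p^{(j+1)}+\rho^{j+1-J}\big(\rho^{J-1}\dig_j(p+h)+\lfloor e/\rho\rfloor\big)+\rho^{j-J}(e\bmod\rho).
\]
Thus, we obtain each entry of table $j$ by using $\dig_j(p+h)$ to select an entry of table $j+1$ and then making at most $k\rho^{j-J+1}$ moves. The prescribed digits identify an entry of table $J$ that is a record for $p$. We apply Step 2 to this entry.

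The circuit is small because each table has a moderate number of entries. For $J\leq j<H$,
\[
\ell_j\leq D_1+\sum_{j'=J}^{j}D_1\big(1+k\rho^{j'-J+1}\big)\leq3kD_1\rho^{j-J+1}\leq\tfrac12\epsilon\rho^{j-1}.
\]
Each term of the sum in \eqref{eq:depth} is then at most $2^{-\epsilon\rho^{j-1}/2}\leq1/(H\rho^H)$.
\end{proof}

\subsection{Defining the LP}\label{sec:define_lp}

A \emph{cell} is specified by a shift $h\in\{0,\dots,\rho^{H-1}-1\}$, a level $j_0\in\{0,\dots,H\}$, sets $[k]=I_{H-1}\supseteq\dots\supseteq I_{j_0}$, and one condition on $t$ for each level $j=H-1,\dots,j_0$. A \emph{sum condition} prescribes $\sum_{i\in I_j}\dig_j(t_i+h)$. A \emph{full condition} prescribes the vector $\dig_j(t+h)$. All conditions below level $J$ are full, and at most $k$ of the others are full. The \emph{parent} of a cell omits its last condition. A cell with $j_0=H$ is a \emph{root}, and a cell with $j_0=0$ is a \emph{leaf}. The number of cells is at most
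\[
\rho^{H}\,(H+1)^{2k+1}\,\rho^{k(k+J)}\,(k\rho)^H,
\]
which is small.

For a leaf $Z$, let $j_i:=\min\{j\st i\in I_j\}$. Define $p_i\geq t_i$ by letting $p_i+h$ be $t_i+h$ with all digits below level $j_i$ raised to $\rho-1$. Then $p_i$ is a function of $t_i$, and $\dig_j(p+h)$ is a function of $\dig_j(t+h)$. The conditions of $Z$ prescribe the digits of $p+h$ below level $J$. We give each leaf its own copy of the corresponding circuit from Lemma \ref{lem:circuit}. The symbols $p,\Phi,F$ always refer to the leaf under discussion.

We describe a point $x$ of the class by finitely-valued \emph{attributes}. The \emph{light} attributes are the $k\lambda$ binary digits of $t_1,\dots,t_k$. The \emph{heavy} attributes are:
\begin{itemize}
\item each $t_i$, which ranges over the integers in $[0,\beta]$ congruent to $\bar t_i$ modulo $(k+1)G$;
\item each bit $x_{ij}$ in the expansion $x_i=1+\sum_{j<\beta}2^jx_{ij}$;
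\item each vector $\dig_j(t+h)$, each indicator $\ind{Z}$ of a cell, and each wire of each circuit.
\end{itemize}
Every point of the class obeys the following \emph{rules}. Each rule involves at most three attributes.
\begin{enumerate}
\item[(R1)] If $j\geq t_i$, then $x_{ij}=0$. If $j=t_i-1$, then $x_{ij}=1$.
\item[(R2)] Each binary digit of $t_i$, and the $i$th entry of each $\dig_j(t+h)$, agrees with $t_i$.
\item[(R3)] The indicator of a root is $1$. The indicator of any other cell is the conjunction of its last condition and the indicator of its parent. The indicator of a cell implies each of its conditions.
\item[(R4)] Each input wire agrees with the vector $\dig_j(t+h)$ that determines it. Each constant and each gate has the correct value.
\item[(R5)] For a leaf $Z$, if $\ind{Z}=1$ and $t_i>\tau$, then $F_{i\tau}=1$.
\end{enumerate}

A set of attributes is \emph{local} if it has at most five heavy and at most $D$ light members. For each local set, the LP has a probability distribution on those assignments that obey all rules within the set. We require these distributions to be consistent under taking marginals. Thus, a function of a local set has a well-defined expectation $\bbE$, which is linear in the LP variables. We write $\bbP$ for the expectation of an indicator. Expressions containing $x_i$ or $\Phi_{ri}$ are evaluated by expanding these numbers into bits. The only other constraints are
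\begin{equation}\label{eq:kernel}
\sum_{i=0}^k\bbE\big[\ind{Z}\,\Phi_{ri}\,2^{-p_i}x_i\big]=0\qquad\text{for every leaf $Z$ and }0\leq r\leq k,
\end{equation}
where $x_0=1$. After expansion, each term of \eqref{eq:kernel} involves at most four heavy attributes. Let $Q$ be the set of vectors $(\bbE x_1,\dots,\bbE x_k)$ arising from feasible solutions.

\begin{proposition}\label{prop:complete}
The LP is small and can be constructed in small time. The polytope $Q$ contains the class.
\end{proposition}

\begin{proof}
The number of heavy attributes and their ranges are small, and $(2k\lambda+1)^D$ is moderate. All coefficients have $\poly(k,\beta)$ bits. This proves the first statement.

For a point $x$ of the class, put all mass on its true attributes. If $\ind{Z}=1$, then the circuit of $Z$ computes the outputs for $p\geq t$. Since $x\in\Lambda\cap\Box_p$ and $x_0=1$, we have $x\in V$. This gives both (R5) and \eqref{eq:kernel}. The other rules hold by definition.
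\end{proof}

\section{Exactness of the LP Formulation}\label{sec:exact}

Fix a feasible solution of the LP. Its local distributions need not come from a global one, so every inequality for $\bbE$ below is a sum of inequalities that each hold on one local set. For example, (R1) allows us to use $2^{t_i-1}\leq x_i\leq2^{t_i}$ after multiplying by any nonnegative function of $t_i$ and three other heavy attributes.

\subsection{Upper Tails Bound the Circuit Errors}\label{sec:tails}

A \emph{weight} $\omega$ is a sum of conjunctions, each on at most $D$ light attributes. Expectations involving a weight are evaluated term by term. For $s\in\bbZ^k$, define
\[
\tail_\alpha(s,\omega):=\max_{i\in[k],\,r\in\bbZ_+}2^{\alpha r}\,\bbE\big[\omega\,\ind{t_i>s_i+r}\big].
\]

\begin{example}\label{ex:digits}
Let $k=2$, and suppose that $s+h=(110,011)$ in base $3$. Suppose the leading digits of $t+h$ also sum to $1$. Then they are either $(1,0)$, as for $s+h$, or $(0,1)$. In the second case $t_2+h\geq9$, whereas $s_2+h=4$. Thus, the leading digit of $t_1+h$ can be too low only if $t_2$ lies far in its upper tail. Lemma \ref{lem:partition} applies this observation at every level.
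\end{example}

\begin{lemma}\label{lem:partition}
Let $s\in\{0,\dots,\beta\}^k$. There is a set $\mathcal Z$ of leaves, and an input $p^*$ for the circuit of each $Z\in\mathcal Z$, with the properties below. Call $Z$ \emph{low} if $p^*\leq s$ and \emph{high} otherwise. A \emph{mistake} of $Z$ is either an event $p_i\neq p_i^*$ or the event that a given output bit differs from its value on the input $p^*$. For every weight $\omega$:
\begin{enumerate}
\item[(a)] $\sum_{Z\in\mathcal Z}\bbE[\omega\,\ind{Z}f]=\bbE[\omega f]$ for every function $f$ of two heavy attributes;
\item[(b)] $\sum_{Z\in\mathcal Z}\bbE[\omega\,\ind{Z}\,\ind{E_Z}]\leq\tail_\epsilon(s,\omega)$ for every choice of one mistake $E_Z$ per leaf;
\item[(c)] $\sum_{Z\text{ high}}\bbE[\omega\,\ind{Z}]\leq2k\tail_\epsilon(s,\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $h$ so that $\dig_j(s_i+h)\neq\rho-1$ for all $i$ and all $j\leq H-2$. This can be done one digit at a time from level $0$ upward, because each $i$ excludes only one of the $k+1$ choices. Suppose that $t_i+h$ agrees with $s_i+h$ above a level $j\geq1$ and has a larger digit at level $j$. By the choice of $h$,
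\begin{equation}\label{eq:pad}
t_i>s_i+\rho^{j-1}.
\end{equation}

We grow a tree of cells from the root with shift $h$. At a level $j\geq J$, one child gets the sum condition with value $\sum_{i\in I_j}\dig_j(s_i+h)$. Every digit vector with a different sum over $I_j$ gives a child with that full condition. At a level $j<J$, every digit vector gives a child. After a sum condition, set $I_{j-1}:=I_j$. After a full condition, let $I_{j-1}$ consist of those $i\in I_j$ whose prescribed digit equals $\dig_j(s_i+h)$. A full condition at a level $j\geq J$ removes at least one index, so all nodes are cells. Let $\mathcal Z$ be the set of leaves of this tree. At each node, the last conditions of the children partition the digit vectors. Thus, (a) follows from (R3), using local sets that consist of a parent, a child, a digit vector, and the arguments of $f$.

For $Z\in\mathcal Z$, the condition at level $j_i$ is full. Let $p_i^*+h$ have the digits of $s_i+h$ above level $j_i$, the prescribed digit at level $j_i$, and the digit $\rho-1$ at all lower levels. Below level $J$, these are the digits built into the circuit of $Z$.

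Write $T:=\tail_\epsilon(s,\omega)$, and let
\[
e_j(Z):=\bbE\big[\omega\,\ind{Z}\,\ind{\dig_j(p+h)\neq\dig_j(p^*+h)}\big],\qquad e_j:=\sum_{Z\in\mathcal Z}e_j(Z).
\]
If $Z$ has a full condition at level $j$, then $e_j(Z)=0$. Suppose it has a sum condition. For $i\in I_j$, the numbers $p_i^*+h$ and $s_i+h$ then agree at level $j$ and above. The two digit sums are equal, so a disagreement at level $j$ forces $\dig_j(t_i+h)>\dig_j(s_i+h)$ for some $i\in I_j$. For this $i$, either there is a disagreement at a higher level or \eqref{eq:pad} holds. Summing over $i$ and $Z$, and using (a), we obtain
\[
e_j\leq kT2^{-\epsilon\rho^{j-1}}+k\sum_{j'>j}e_{j'}\qquad(J\leq j<H).
\]
Downward induction gives $\sum_{j'\geq j}e_{j'}\leq(\rho^{H-j}-1)\,T2^{-\epsilon\rho^{j-1}}$.

By (R4), a gate can differ from its value on $p^*$ only if one of its two inputs does. There are at most $2^{\ell_j}$ paths from the inputs of level $j$ to a given output. Hence, for a mistake in an output,
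\[
\bbE[\omega\,\ind{Z}\,\ind{E_Z}]\leq\sum_{j\geq J}2^{\ell_j}e_j(Z).
\]
By (R2), the same bound holds for the mistake $p_i\neq p_i^*$. Summing over $Z$ and applying \eqref{eq:depth} proves (b).

If $Z$ is high, choose $i$ with $p_i^*>s_i$. The prescribed digit at level $j_i$ then exceeds the digit of $s_i+h$, since the two can be equal only when $j_i=0$. Thus, $p_i=p_i^*$ implies $t_i>s_i$. By (a) and (b), the sum in (c) is at most $T+kT$.
\end{proof}

We use weights to ignore certain ranges of the $t_i$. A \emph{dyadic interval} $I\subseteq[0,2^\lambda)$ consists of all integers with some given leading binary digits. Let $\nu_{i,I}$ count how many of these digits differ in $t_i$. This weight has at most $\lambda$ terms. By (R2), it is $0$ when $t_i\in I$ and at least $1$ otherwise. A \emph{filter for $s$} is a possibly empty product of factors $\nu_{i,I}$ with $I\subseteq(s_i,\infty)$. It is also a filter for every $s'\leq s$.

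For $0\leq l\leq k+1$, we say that $s$ is \emph{$(l,T)$-controlled} if there is a filter $\omega$ for $s$ with at most $lD_0$ factors such that
\[
\max_{i\in[k]}\bbP[t_i>s_i]\leq T\qquad\text{and}\qquad\tail_{\alpha_l}(s,\omega)\leq T .
\]
Finally, define the truncated mean $y(s)$ by $y_0(s):=1$ and $y_i(s):=\bbE\big[x_i\,\ind{t_i\leq s_i}\big]$.

\begin{proposition}\label{prop:tails}
Let $s\in\bbZ^k_+$. In (a) and (b), let $i\in[k]$ and the integer $\tau\geq-1$ be such that no $z\in W(s)\cap\Box_s$ has $z_0=1$ and $z_i>2^\tau$.
\begin{enumerate}
\item[(a)] For every weight $\omega$, we have $\bbE[\omega\,\ind{t_i>\tau}]\leq(2k+1)\tail_\epsilon(s,\omega)$.
\item[(b)] If $s$ is $(l,T)$-controlled, then $\bbP[t_i>\tau]\leq CT$.
\item[(c)] If $s$ is $(l,T)$-controlled, then some $z\in W(s)$ satisfies $\lVert z-y(s)\rVert_s\leq CT$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing each $s_i$ by $\min\{s_i,\beta\}$ preserves the hypotheses, the tails, and $y(s)$, and it can only strengthen (c). Thus, we may apply Lemma \ref{lem:partition}. We may also assume $\tau\leq\beta$. A star denotes a value on the input $p^*$. For a low leaf, $V^*\subseteq W(s)$ and $\Box_{p^*}\subseteq\Box_s$, so $F^*_{i\tau}=0$. By (R5), the event $t_i>\tau$ then implies a mistake. This proves (a).

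Now let $\omega=\nu_1\nu_2\cdots$ be a filter that witnesses control. Let $\omega_j$ be the product of its first $j$ factors, and let $i(j)$ be the coordinate of $\nu_j$. For a nonnegative function $f$ of two heavy attributes, the inequality $1\leq\nu_j+\ind{t_{i(j)}>s_{i(j)}}$ gives
\[
\bbE[\omega_{j-1}f]\leq\bbE[\omega_jf]+\lambda^{D}\,\bbE\big[f\,\ind{t_{i(j)}>s_{i(j)}}\big].
\]
We apply this with $f=\ind{Z}\,\ind{E_Z}$ or $f=\ind{Z}$, and we sum over $j$ and $Z$. Lemma \ref{lem:partition} yields
\begin{equation}\label{eq:unweighted}
\sum_{Z\in\mathcal Z}\bbP[Z,E_Z]\leq C_0T,\qquad\sum_{Z\text{ high}}\bbP[Z]\leq C_0T .
\end{equation}
Part (b) follows from \eqref{eq:unweighted} by the argument for (a).

For (c), let $Z$ be low and put $\xi^Z:=\bbE[\ind{Z}\,2^{-p}x]$. Since $0\leq2^{-p_i}x_i\leq1$, equation \eqref{eq:kernel} gives
\[
|(\Phi^*\xi^Z)_r|=\Big|\sum_i\bbE\big[\ind{Z}(\Phi^*_{ri}-\Phi_{ri})2^{-p_i}x_i\big]\Big|\leq\sum_{i,j}2^{-j}\,\bbP[Z,\Phi_{rij}\neq\Phi^*_{rij}].
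\]
By \eqref{eq:unweighted}, $\sum_{Z\text{ low}}\lVert\Phi^*\xi^Z\rVert_\infty\leq2(k+1)C_0T$. The vector $z^Z:=2^{p^*}(\xi^Z-\Pi^*\xi^Z)$ lies in $V^*\subseteq W(s)$, and
\[
\lVert z^Z-2^{p^*}\xi^Z\rVert_s\leq\lVert\Pi^*\xi^Z\rVert_\infty\leq2\lVert\Phi^*\xi^Z\rVert_\infty .
\]
By Lemma \ref{lem:partition}(a), $y(s)=\sum_Zy^Z$, where $y_i^Z:=\bbE[\ind{Z}\,x_i\,\ind{t_i\leq s_i}]$. For a low leaf, the quantities $x_i\ind{t_i\leq s_i}$ and $2^{p_i^*-p_i}x_i$ both lie in $[0,2^{s_i}]$, and they are equal when $p_i=p_i^*$. Hence, $\lVert y^Z-2^{p^*}\xi^Z\rVert_s\leq\max_i\bbP[Z,p_i\neq p_i^*]$. For a high leaf, $\lVert y^Z\rVert_s\leq\bbP[Z]$. Therefore, $z:=\sum_{Z\text{ low}}z^Z$ satisfies $\lVert z-y(s)\rVert_s\leq(4(k+1)+2)C_0T=CT$.
\end{proof}

\subsection{Shrinking a Box to Fit Its Subspace}\label{sec:shrink}

The set $W(s)\cap\Box_s$ may be exponentially thinner than $\Box_s$ in some coordinates. Proposition \ref{prop:shrink} replaces $\Box_s$ by the bounding box of this set. The loss in control is only a factor $C$, however much the box shrinks.

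\begin{proposition}\label{prop:shrink}
Suppose $s$ is $(l,T)$-controlled, where $l\leq k$ and $T<1/C$. Then there are an $(l+1,CT)$-controlled vector $s'\leq s$ and vectors $g,z\in W(s)$ such that
\[
W(s)\cap\Box_s\subseteq\Box_{s'},\qquad2^{s'}\leq g\leq C2^{s'},\qquad\lVert z-y(s')\rVert_{s'}\leq CT .
\]
\end{proposition}

\begin{proof}
We have $s\geq\mathbf 0$ because $T<1$. Let $\bar w_i$ be the maximum of $w_i$ over $W(s)\cap\Box_s$. Since $\bbP[t_i>-1]=1>CT$, Proposition \ref{prop:tails}(b) shows that $\bar w_0=1$ and $\bar w_i>1/2$. Put $s_i':=\lceil\log\bar w_i\rceil\in[0,s_i]$. Let $g$ be twice the sum of $k+1$ points that attain these maxima. Then $2^{s'}\leq g\leq2(k+1)2^{s'}$. Proposition \ref{prop:tails}(b) also gives $\bbP[t_i>s_i']\leq CT$. It remains to find a filter for $s'$, because $z$ is then provided by Proposition \ref{prop:tails}(c).

\emph{Step 1.} We claim that for every integer $r\geq1$,
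\begin{equation}\label{eq:dirichlet}
W(s'+r)\cap\Box_{s+r}\subseteq\Box_{s'+Mr}.
\end{equation}
Let $v$ belong to the left-hand side. The space $W(s'+r)$ has a basis of lattice vectors of $\lVert\cdot\rVert_{s'}$-norm at most $2^{k+r}$. Let $R:=(k+1)2^{k+r}$. We apply Dirichlet's simultaneous approximation theorem \cite{Schrijver1986}, with error $1/R$, to the coordinates of $2^{-r}R^{-(k+1)}v$ in this basis. We obtain $w\in\Lambda$ and a number $\mu$ with
\[
2^{-r}R^{-(k+1)}\leq\mu\leq2^{-r},\qquad\lVert w-\mu v\rVert_{s'}\leq1 .
\]
Then $\lVert w\rVert_s\leq2\leq2^k$. Since $W(s)\neq\{\mathbf 0\}$, it follows that $w\in W(s)$. Moreover, $w+g\geq\mu v\geq\mathbf 0$ and $\lVert w+g\rVert_s\leq2k+4$. Thus, $(w+g)/(2k+4)$ lies in $W(s)\cap\Box_s\subseteq\Box_{s'}$. We conclude that $\lVert v\rVert_{s'}\leq(2k+4)2^rR^{k+1}\leq2^{Mr}$, which proves \eqref{eq:dirichlet}.

\emph{Step 2.} Call $r\in\bbZ_+$ \emph{regular} if $r\geq r_0$ and $W(s'+\lfloor r/M\rfloor)=W(s'+2r)$. There are at most $k+1$ positive integers $\hat r$ with $W(s'+\hat r)\neq W(s'+\hat r-1)$. If $r$ is not regular, then $r+1$ lies in $[1,r_0]$ or in $(\hat r/2,M\hat r]$ for one of them. These ranges are covered by at most $D_0/(2k)$ intervals of the form $[2^j,2^{j+1})$.

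For each $i$, the interval $s_i'+[2^j,2^{j+1})$ is covered by two dyadic intervals of length $2^j$ that lie in $(s_i',\infty)$. We discard those outside $[0,2^\lambda)$. Let $\omega$ witness the control of $s$, and let $\omega'$ be $\omega$ times the at most $D_0$ corresponding factors. Then $\omega'$ is a filter for $s'$, and
\begin{equation}\label{eq:removed}
\bbE\big[\omega'\,\ind{t_i=s_i'+r+1}\big]=0\qquad\text{whenever $r$ is not regular}.
\end{equation}

\emph{Step 3.} Let $S:=\tail_{\alpha_{l+1}}(s',\omega')$. Suppose that $S>0$, and let $(i,r)$ attain this maximum. Comparing with $(i,r+1)$ shows that the expectation in \eqref{eq:removed} is positive. Hence, $r$ is regular. Put
\[
r':=\lfloor r/M\rfloor\geq r/(2M),\qquad s^*:=\min\{s+r',\,s'+2r\},
\]
where the minimum is componentwise. By regularity and \eqref{eq:dirichlet},
\[
W(s^*)\cap\Box_{s^*}\subseteq W(s'+r')\cap\Box_{s+r'}\subseteq\Box_{s'+r}.
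\]
Considering the two possible values of each entry of $s^*$, we also have
\[
\tail_\epsilon(s^*,\omega')\leq\max\{\lambda^{D_0}T2^{-\alpha_lr'},\,S2^{-2\alpha_{l+1}r}\}.
\]
We apply Proposition \ref{prop:tails}(a) to $s^*$ with $\tau=s_i'+r$. Since $\alpha_lr'\geq\alpha_{l+1}r$, we obtain
\[
S\leq(2k+1)\max\{\lambda^{D_0}T,\,S2^{-\alpha_{l+1}r}\}.
\]
Because $r\geq r_0$, we have $(2k+1)2^{-\alpha_{l+1}r}<1$. Therefore, $S\leq(2k+1)\lambda^{D_0}T\leq CT$.
\end{proof}

\subsection{The LP Satisfies Every Valid Inequality}\label{sec:descent}

\begin{proposition}\label{prop:sound}
$Q\subseteq P$.
\end{proposition}

\begin{proof}
By contradiction, suppose our LP solution gives a point outside $P$. By \eqref{eq:bounded}, there is a linear function $\sigma(w)=\sum_{i\in[k]}a_iw_i-a_0w_0$ with $a_1,\dots,a_k\geq0$ such that $\sigma(1,v)\geq0$ for all $v\in X$ and $\sigma(\bbE x)<0$. After a slight increase, we may assume that $a_1,\dots,a_k>0$. For a subspace $W$, define
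\begin{align*}
K(W)&:=\{w\in W\st w\geq\mathbf 0,\ w_0=1,\ \sigma(w)\leq0\},\\
\eta(W,s)&:=\max\{\sigma(w)\st w\in W,\ \lVert w\rVert_s\leq1\}.
\end{align*}
The set $K(W)$ is compact. A tuple $(W,s,T,g,z)$ is a \emph{stage of order $l$} if:
\begin{enumerate}
\item[(i)] $s$ is $(l,T)$-controlled, $W(s)\subseteq W$, and $K(W)\subseteq\Box_s$;
\item[(ii)] $g,z\in W$, $\ 2^s\leq g\leq C2^s$, and $\lVert z-y(s)\rVert_s\leq T$;
\item[(iii)] $\sigma(z)+\Gamma_l\,\eta(W,s)\,T<0$;
\item[(iv)] $\dim W\leq k+1-l$.
\end{enumerate}
If all entries of $s$ are large enough, then $(\bbR^{k+1},s,0,2^s,\bbE x)$ is a stage of order $0$. No stage has order $k+1$, because $g\neq\mathbf 0$. Thus, it suffices to turn a stage of order $l\leq k$ into a stage of order $l+1$. Write $K:=K(W)$ and $\eta:=\eta(W,s)$.

\emph{Step 1: The shape of $K$.} Let $z^+:=z+Tg$. Then $z^+\geq y(s)\geq\mathbf 0$, $\ 1\leq z_0^+\leq1+2CT$, and $\sigma(z^+)<-(\Gamma_l-C)\eta T\leq0$. Hence, $z^+/z_0^+\in K$, and $\delta:=-\min_K\sigma$ is positive. Since $K\subseteq\Box_s$, we have $\delta\leq\eta$. It follows that $(\Gamma_l-C)\eta T\leq\delta z_0^+\leq\delta+2C\eta T$. Therefore,
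\begin{equation}\label{eq:smallT}
\eta T\leq2\delta/\Gamma_l\qquad\text{and}\qquad z_0^+\leq2 .
\end{equation}

Let $w^*$ minimize $\sigma$ over $K$, and let $\bar w_i$ be the maximum of $w_i$ over $K$. Every nonzero $w\geq\mathbf 0$ in $W$ with $\sigma(w)\leq0$ has $w_0>0$ and $w/w_0\in K$. We apply this fact to $w$ and to $w+(\max\{\sigma(w),0\}/\delta)w^*$. This shows that every $w\geq\mathbf 0$ in $W$ satisfies
\begin{equation}\label{eq:cap}
\sigma(w)\geq-\delta w_0\qquad\text{and}\qquad w\leq\big(2w_0+\sigma(w)/\delta\big)\,\bar w .
\end{equation}
Taking $w=g$ gives
\begin{equation}\label{eq:wide}
2^s\leq(3C\eta/\delta)\,\bar w .
\end{equation}
Let $o\in K$ be the average of $w^*$ and $k$ points that attain $\bar w_1,\dots,\bar w_k$. Then $o\geq\bar w/(k+1)$ and $\sigma(o)\leq-\delta/(k+1)$. Applying the first inequality of \eqref{eq:cap} to $(k+1)o\pm w$, we obtain
\begin{equation}\label{eq:norm}
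|\sigma(w)|\leq(k+1)\delta\qquad\text{for all $w\in W$ with }-\bar w\leq w\leq\bar w .
\end{equation}

\emph{Step 2: Shrinking the box toward $K$.} Each $t_i$ is fixed modulo $(k+1)G$. Hence, there is an integer $e\in[0,(k+1)G)$ such that no $t_i$ can take a value in the interval $\lceil\log\bar w_i\rceil+(e,e+G]$. Indeed, each $i$ excludes at most $G$ values of $e$. Put
\[
\theta:=2^e,\qquad s_i':=\min\{s_i,\lceil\log\bar w_i\rceil+e\},\qquad\zeta:=\max_i2^{s_i-s_i'},\qquad\eta':=\eta(W,s').
\]
Then $\bar w\leq2^{s'}\leq2\theta\bar w$, so $K\subseteq\Box_{s'}$. By \eqref{eq:wide} and \eqref{eq:norm},
\begin{equation}\label{eq:zeta}
\zeta\leq\max\{1,\,3C\eta/(\delta\theta)\},\qquad\eta'\leq\min\{\eta,\,2C\theta\delta\}.
\end{equation}

Let $\mu:=\max_i\,(y_i(s)-y_i(s'))/\bar w_i$. Since $y(s)\leq z^+\leq2\bar w$, we have $0\leq\mu\leq2$. If $s_i'<s_i$, then the choice of $e$ and Markov's inequality give, for all $r\in\bbZ_+$,
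\[
\bbP[s_i'+r<t_i\leq s_i]\leq2^{-s_i'-\max\{r,G\}}\mu\bar w_i\leq(\mu/\theta)\,2^{-G/2}\,2^{-r/2}.
\]
If $s_i'=s_i$, this event is empty. Inserting the filter $\omega$ that controls $s$ increases the bound by a factor of at most $\lambda^D\leq C$. Furthermore, $\bbE[\omega\,\ind{t_i>\max\{s_i,s_i'+r\}}]\leq\zeta T2^{-\alpha_lr}$. Since $\alpha_l\leq1/2$, the vector $s'$ is $(l,T')$-controlled for
\[
T':=\zeta T+C2^{-G/2}\mu/\theta .
\]
By \eqref{eq:smallT} and \eqref{eq:zeta}, we have $T'\leq8C/\Gamma_l<1/C$ and
\begin{equation}\label{eq:cost}
\max\{\delta,\eta'\}\,T'\leq6C^2\big(\eta T+2^{-G/2}\delta\mu\big).
\end{equation}

We apply Proposition \ref{prop:shrink} to $s'$ and obtain $s'',g'',z''$. Let $W'':=W(s')\subseteq W$ and $T'':=CT'$. Since $K(W'')\subseteq W(s')\cap\Box_{s'}\subseteq\Box_{s''}$, the tuple $(W'',s'',T'',g'',z'')$ satisfies (i) and (ii) for order $l+1$.

\emph{Step 3: The violation persists.} Let $w:=z-z''+Tg+T''g''\in W$. By (ii),
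\[
w\geq y(s)-y(s'')\geq y(s)-y(s')\geq\mathbf 0,\qquad w_0\leq2C(T+T'').
\]
The second inequality of \eqref{eq:cap} gives $\sigma(w)\geq\delta\mu-4C\delta(T+T'')$. We also have $\sigma(g)\leq C\eta$, $\ \sigma(g'')\leq C\eta'$, and $\eta(W'',s'')\leq\eta'$. Using \eqref{eq:cost} and $2^{G/2}\geq\Gamma_l$, we obtain
\begin{align*}
\sigma(z'')+\Gamma_{l+1}\eta(W'',s'')T''
&\leq\sigma(z)-\delta\mu+5C\eta T+(5C+\Gamma_{l+1})\max\{\delta,\eta'\}\,CT'\\
&\leq\sigma(z)-\delta\mu+5C\eta T+12C^3\Gamma_{l+1}\big(\eta T+2^{-G/2}\delta\mu\big)\\
&\leq\sigma(z)+\Gamma_l\eta T<0 .
\end{align*}
This is (iii).

\emph{Step 4: The dimension drops.} Suppose $W(s')=W$. Then $W$ contains some $\hat v\in\Lambda$ with $\hat v_0=1$. It also has a basis $w^0,w^1,\dots$ of lattice vectors with $\lVert w^j\rVert_{s'}\leq2^k$ and $w^0_0\neq0$. The at most $k$ vectors
\[
f^j:=(w^0_0\,w^j-w^j_0\,w^0)/q\qquad(j\geq1)
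\]
form a basis of $\{w\in W\st w_0=0\}$. They lie in $\{0\}\times L$, because the vectors of $\Lambda$ with $w_0=0$ form $\{0\}\times qL$. They satisfy $|f^j_i|\leq4^{k+1}\theta\bar w_i/q$.

We write $o-\hat v$ in this basis and round the coefficients to the nearest integers. This gives $v\in W\cap(\{1\}\times(u+L))$ with $|v_i-o_i|\leq(k2^{2k+1}\theta/q)\,\bar w_i$. By the choice of $q$, the factor in parentheses is less than $(k+1)^{-2}$. Hence, $v\geq\mathbf 0$, so $v\in\{1\}\times X$. However, \eqref{eq:norm} gives $\sigma(v)<\sigma(o)+\delta/(k+1)\leq0$, which is a contradiction. Thus, $\dim W''<\dim W$, which proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corner}]
By \eqref{eq:bounded} and Propositions \ref{prop:complete} and \ref{prop:sound}, we have $P=\conv(\bigcup Q)+\bbR^k_+$, where the union is over the classes. We apply Balas's construction \cite{Balas1998}. That is, we replace the total mass $1$ in the LP of each class by a nonnegative variable, require these variables to sum to $1$, and add the projected vectors. A class of mass zero contributes zero, so infeasible LPs cause no difficulty. The result is small because the number of classes is moderate. Finally, we add $\bbR^k_+$ and undo the map $x\mapsto2x+\mathbf 1$.
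\end{proof}

\section{LP Formulations for Inverse Integer Programs}\label{sec:inverse}

\subsection{Exact Formulations for the Inverse GCR, IP, and MIP}\label{sec:inverse_lp}

We pass from corner polyhedra to arbitrary integer hulls by realizing a bounded integer hull as a face of a corner polyhedron with one more coordinate.

\begin{theorem}\label{thm:hull}
The polyhedron $\conv\{x\in\bbZ^n_+\st Ax=b\}$ has a formulation of size $2^{\poly(n)}\phi^{O(1)}$, which can be constructed in time $2^{\poly(n)}\phi^{O(1)}$. The same holds if any subset of the $n$ variables is continuous.
\end{theorem}

\begin{proof}
One can compute an integer $U$ with $\log U\leq\poly(\phi)$ such that all vertices of the hull satisfy $\mathbf 1\transp x\leq U$ \cite[\S17.1]{Schrijver1986}. The hull is the sum of the cone $\{r\geq\mathbf 0\st Ar=\mathbf 0\}$ and the convex hull $P_U$ of the feasible points with $\mathbf 1\transp x\leq U$. Let $R:=1+U\max_{i,j}|A_{ij}|+\lVert b\rVert_\infty$, and consider
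\[
X:=\{(x,x_{n+1})\in\bbZ^{n+1}_+\st Ax\equiv b,\ \ \mathbf 1\transp x+x_{n+1}\equiv U\pmod R\}.
\]
This is the nonnegative part of a coset of a lattice of index at most $R^{m+1}$. A basis and a coset representative can be computed in polynomial time. Since $R>U$, all points of $X$ satisfy $\mathbf 1\transp x+x_{n+1}\geq U$. When equality holds, $\lVert Ax-b\rVert_\infty<R$, so $Ax=b$. Thus, $P_U$ is the projection of a face of $\conv X$, and Theorem \ref{thm:corner} applies.

In the mixed case, let $R'$ be the product of the absolute values of the nonzero $m\times m$ minors of $A$. Then $\log R'\leq2^n\poly(\phi)$. Fixing the integer variables leaves a pointed polyhedron whose vertices are integral after multiplication by $R'$. Hence, requiring the continuous variables to be integer multiples of $1/R'$ does not change the convex hull. After scaling, we have a pure IP of encoding length at most $2^n\poly(\phi)$.
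\end{proof}

\begin{theorem}\label{thm:inverse}
Under the (possibly weighted) $L_1$ or $L_\infty$ norm:
\begin{enumerate}
\item[(a)] $\inv{\gcrb,x^\circ}$ has an exact LP formulation of size $O(n)+2^{\poly(n-m)}(2+\log\lvert\det A_B\rvert)^{O(1)}$;
\item[(b)] $\inv{\ip,x^\circ}$ has an exact LP formulation of size $2^{\poly(n)}\phi^{O(1)}$, and so does the inverse of a standard-form MIP with $n$ variables.
\end{enumerate}
The inverse-feasible regions have formulations of the same sizes. The construction time is a fixed polynomial in the input length, multiplied by $2^{\poly(n-m)}$ in (a) and by $2^{\poly(n)}$ in (b).
\end{theorem}

\begin{proof}
We dualize as in Martin \cite{Martin1991}. For (b), write the formulation from Theorem \ref{thm:hull} as $\{Sy\st Ey=f,\ y\geq\mathbf 0\}$. By LP duality, $x^\circ$ minimizes $d\transp x$ over this set if and only if some $\pi$ satisfies $E\transp\pi\leq S\transp d$ and $f\transp\pi\geq d\transp x^\circ$. The inverse problem is therefore
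\begin{equation}\label{eq:inverse}
\min_{d,\pi}\big\{\lVert d-c\rVert\st E\transp\pi\leq S\transp d,\ \ f\transp\pi\geq d\transp x^\circ\big\}.
\end{equation}
Linearizing the norm adds $O(n)$ variables and constraints.

For (a), $x^\circ$ is optimal for $d$ in $\gcrb$ if and only if $x^\circ_N$ minimizes the reduced cost vector $\bar d_N:=d_N-(A_B^{-1}A_N)\transp d_B$ over the corner polyhedron. We use Theorem \ref{thm:corner} and replace $d,x^\circ$ by $\bar d_N,x^\circ_N$ in the constraints of \eqref{eq:inverse}.
\end{proof}

\begin{remark}
Only one constraint of \eqref{eq:inverse} depends on $x^\circ$, and none depends on $c$. Thus, one formulation serves all observed solutions and all target objective vectors.
\end{remark}

\subsection{Formulation Size Comparison}\label{sec:compare}

Table \ref{tbl:compare} compares the exact formulations for the inverse GCR. Our bound improves on the others when $k$ is a sufficiently large constant and $\Delta$ grows. We have not optimized the absolute exponent, and we do not claim that our LP is practical.

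\begin{table}[H]
\caption{Sizes of exact LP formulations for $\inv{\gcrb,x^\circ}$, where $k=n-m$ and $\Delta=\lvert\det A_B\rvert$. An additive term $O(n)$ is omitted.}
\label{tbl:compare}
\centering
\medskip
\begin{tabular}{|l|l|}
\hline
Formulation & Size \\
\hline
Inverse shortest path \cite{Lyu2024} & $O(k\Delta)$ \\
One constraint per vertex \cite{Chirkov2026, Shevchenko1981} & $(1+\log\Delta)^{k-1}$ \\
Theorem \ref{thm:inverse} & $2^{\poly(k)}(2+\log\Delta)^{O(1)}$ \\
\hline
\end{tabular}
\end{table}

Two known lower bounds show that both the auxiliary variables and the exponential factor are needed.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] For each fixed $k\geq2$, there are IPs with $n=2k+1$ variables and arbitrarily large $\phi$ for which some region $\ifr{\ip,x^\circ}$ has $\Omega_k(\phi^{k-1})$ facets.
\item[(b)] There are IPs with $\phi\leq\poly(n)$ for which every formulation of some region $\ifr{\ip,x^\circ}$ has size $2^{\Omega(\sqrt n)}$.
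\end{enumerate}
\end{proposition}

\begin{proof}
Consider a bounded system $A'x=b'$, $x\geq\mathbf 0$, with $b'\neq\mathbf 0$ and nonempty integer hull $P'$. Add a variable with column $b'$. By boundedness, the only new integer solution is $x^\circ=(\mathbf 0,1)$. The new hull is a pyramid with base $P'$ and apex $x^\circ$. Thus, the facets of $\ifr{\ip,x^\circ}$ correspond to the vertices of $P'$. Moreover, by LP duality, a formulation of $\ifr{\ip,x^\circ}$ of size $S$ gives a formulation of size $O(S+n)$ for the tangent cone at $x^\circ$. The polytope $P'$ is a section of this cone.

For (a), there are corner polyhedra with $\Omega_k((\log\Delta)^{k-1})$ vertices \cite[\S4]{Veselov2008}; see also \cite{Chirkov2026}. Their vertices lie in $[0,\Delta)^k$. Write the coset as $\{x\in\bbZ^k\st Ex\equiv f\pmod\Delta\}$, where $E\in\{1,\dots,\Delta\}^{k\times k}$ and $k\Delta^2\leq f_i<k\Delta^2+\Delta$. The system $Ex+\Delta y=f$, $x,y\geq\mathbf 0$, is bounded and has encoding length $O_k(\log\Delta)$. The projection of its integer hull lies in the corner polyhedron and contains all of its vertices. We take this hull as $P'$.

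For (b), let $P'$ be the correlation polytope of order $r$. Up to an affine isomorphism, it is the integer hull of a bounded system with $O(r^2)$ variables and data in $\{0,\pm1\}$. Each of its formulations has size $2^{\Omega(r)}$ \cite{Fiorini2015, Kaibel2015}.
\end{proof}

\section{Conclusion}

The number of vertices of an integer hull, and the number of facets of an inverse-feasible region, can be a power of the encoding length whose exponent grows with the number of variables. We showed that auxiliary variables remove this growth. Corner polyhedra and the hulls of standard-form IPs and MIPs have explicit formulations whose sizes have the same form as the running time of Lenstra's algorithm. By duality, the inverse GCR, the inverse IP, and the inverse MIP are each solved exactly by a single LP of such a size. Our parameter $n$ counts all variables of the standard form, including slack variables. We leave open whether the integer hull of a system with $k$ variables and arbitrarily many inequalities has a formulation of size $f(k)\phi^{O(1)}$ for some function $f$.

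\end{document}
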